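\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\res}{\operatorname{res}}

\title{The Cost of Equivariance in Regularization-by-Denoising:\\
Optimal Cyclic Splitting for Averages of Nonexpansive Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant regularization-by-denoising (RED) averages a denoiser over a group $G$, and in practice samples $G$ at random to avoid paying for the average. We determine how many denoiser calls are needed without such sampling, for nonexpansive denoisers with no Jacobian symmetry. Let $\kappa$ be the ratio of the initial distance to the target residual. For a group of order $N$ the deterministic complexity is $\Theta(\kappa+N\sqrt\kappa)$, whereas full averaging costs $\Theta(N\kappa)$. The result holds for any average of $N$ nonexpansive maps. For fixed points of such an average we need only $(2+o(1))\kappa$ calls, which is the exact asymptotic complexity of a single map. For compact Lie groups the deterministic complexity is $\widetilde\Theta(\kappa)$ in dimension one, which covers all planar rotations, and $\Theta(\kappa^m)$ in dimension $m\ge2$. These orders are attained by a corrected cyclic version of stochastic primal-dual three operator splitting, with one denoiser call per iteration and arbitrary sampling of the data.
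\end{abstract}

\section{Introduction}

Image reconstruction with RED \citep{romano} and an equivariant denoiser \citep{terris} leads to inclusions of the form
\begin{equation}\label{obj}
0\in A^T\partial f(Ax)+\partial g(x)+\nabla h(x)+\lambda\big(x-\cD_G(x)\big),
\qquad \cD_G(x):=\int_G\cT_r^{-1}\cD(\cT_rx)\,dr .
\end{equation}
Here $f$ and $g$ are proper, convex and lower semicontinuous, $h$ is convex and $L$-smooth, and $\lambda>0$. The maps $\cT_r$ form a continuous orthogonal representation of a compact group $G$ on $\R^d$, and $dr$ is the Haar probability measure. We assume only that the denoiser $\cD$ is nonexpansive, so \eqref{obj} need not come from a minimization problem. Put
\[
B_rx:=\nabla h(x)+\lambda\big(x-\cT_r^{-1}\cD(\cT_rx)\big),\qquad \bar B:=\int_GB_r\,dr .
\]
Each $B_r$ is cocoercive with constant $1/(L+2\lambda)$. We work with the primal-dual form
\begin{equation}\label{saddle}
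0\in\cF(x,y):=\big(\partial g(x)+A^Ty+\bar Bx\big)\times\big(\partial f^*(y)-Ax\big),
\end{equation}
and assume that it has a solution $w^\star=(x^\star,y^\star)$.

For $\lambda=0$, \citet{tang} combined the SPDHG method of \citet{chambolle} with the splitting of \citet{condat} and \citet{vu}, and proved an ergodic $O(1/K)$ rate for the resulting TOS-SPDHG. For $\lambda>0$ they proposed TOS-SPDHG-eRED, which replaces $\bar B$ by one random $B_r$ per iteration. It gave their best reconstructions, but they did not analyze it. With fixed steps it is not exact in general, since $B_rx^\star$ depends on $r$. Other analyses of equivariant RED \citep{renaud,hurault} are stochastic gradient arguments built around an explicit potential. The design of TOS-SPDHG-eRED raises a basic question: \emph{can the exactly equivariant problem be solved for the price of plain RED, and is random sampling of the group needed for this?}

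Let $R$ be the initial distance to $w^\star$, let $\varepsilon\le R$ be the target residual in normalized units, and put $\kappa=R/\varepsilon$. For one nonexpansive map, Halpern's iteration needs about $2\kappa$ calls \citep{lieder}, and no deterministic method does better \citep{park}. For $|G|=N$, applying it to the full average costs $2N\kappa$ calls. We know of no earlier deterministic bound of smaller order. Cyclic aggregated gradient methods also pay the factor $N$ \citep{mokhtari}, and in smooth convex minimization every deterministic method must pay it \citep{woodworth}.

Randomization is the usual remedy. Variance reduction gives $\widetilde O(N+\sqrt N\kappa)$ for mean-square Lipschitz components \citep{cai}, and \citet{zhou} removed the logarithms. For cocoercive components, applying \citet{beznosikov} to a regularized problem gives $\widetilde O(N+\kappa)$. For a Lie group of dimension $m$, general stochastic fixed-point methods give $\widetilde O(\kappa^2)$ \citep{yang}, and Halpern's iteration on a fixed quadrature rule gives $O(\kappa^{m+1})$.

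In this work we show that the factor $N$ can be removed from the leading term deterministically, and we prove matching lower bounds:
\begin{center}
\begin{tabular}{lccc}
\hline
Group & Full averaging & Theorems \ref{finite} and \ref{lie} & Lower bound (Theorem \ref{lower})\\
\hline
order $N$ & $N\kappa$ & $\kappa+N\sqrt\kappa$ & $\kappa+N\sqrt\kappa$\\
dimension $1$ & $\kappa^2$ & $\kappa\log^2\kappa$ & $\kappa$\\
dimension $m\ge2$ & $\kappa^{m+1}$ & $\kappa^m$ & $\kappa^m$\\
\hline
\end{tabular}
\end{center}
The first row holds for any $N$ cocoercive operators, and Theorem \ref{sharp} identifies the leading constant for fixed-point problems. The other rows use the fact that all $B_r$ come from the same denoiser.

\section{Stochastic primal-dual hybrid gradient with cyclic group sweeps}

We first recall TOS-SPDHG. Write $f(Ax)=\sum_{i=1}^nf_i(A_ix)$. Let $\mathbb S_k\subseteq\{1,\dots,n\}$ be i.i.d.\ random sets with $p_i=\mathbb P(i\in\mathbb S_k)>0$, and put $p=\min_ip_i$ and $Q=\operatorname{diag}(p_i^{-1}I)$. The method has positive definite step-size matrices $T$ and $S=\operatorname{diag}(S_i)$. Throughout Sections 2 and 3 we use the variables $T^{-1/2}x$ and $S^{-1/2}y$, in which both matrices become the identity, and we keep the names of all functions and operators. One iteration is then
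\begin{align}
x^{k+1}&=\prox_g\big(x^k-A^T\bar y^k-\nabla h(x^k)\big),\notag\\
y_i^{k+1}&=\begin{cases}\prox_{f_i^*}(y_i^k+A_ix^{k+1})&i\in\mathbb S_k,\\ y_i^k&i\notin\mathbb S_k,\end{cases}
\qquad \bar y^{k+1}=y^{k+1}+Q(y^{k+1}-y^k).\label{dual}
\end{align}
For $p=1$ this is the deterministic Condat--V\~u method. We write $\|u\|_C^2=\la Cu,u\ra$ and $P=\operatorname{diag}(I,Q)$, and measure accuracy by
\[
\res(w):=\inf\{\|\xi\|_P:\ P\xi\in\cF(w)\}.
\]

Let $G$ be finite, with operators $B_1,\dots,B_N$. A \emph{stage} of our method works on the regularized problem
\begin{equation}\label{reg}
0\in\cF(w)+\mu P(w-a),\qquad 0<\mu\le1,\quad a=(a_x,a_y).
\end{equation}
This is \eqref{saddle} with $g_\mu=g+\frac\mu2\|\cdot-a_x\|^2$ and $f^*_\mu=f^*+\frac\mu2\|\cdot-a_y\|_Q^2$. It has a unique solution $w^*=(x^*,y^*)$, because $\cF$ is maximally monotone. The stage receives an estimate $w$ of $w^*$ and a \emph{table} $b=(b_j)$ of estimates of $B_jx^*$, and improves both.
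\begin{eqnarray*}
&&\textbf{Stage}(\mu,a,w,b)-\text{Initialize }(x^0,y^0)=w,\ \ \bar y^0=y^0,\ \ z=x^0,\ \ c_j=b_j-\tfrac1N\textstyle\sum_lb_l,\ \ k=0\\
&&\text{Set }\rho=\sqrt\mu,\ \ J=\big\lceil 80\,(\mu^{-1}+N\mu^{-1/2}+p^{-1})/N\big\rceil.\ \text{ Repeat $J$ times:}\\
&&\left\lfloor\begin{array}{l}
\text{For }j=1,\dots,N\\
\left\lfloor\begin{array}{l}
x^{k+1}=\prox_{g_\mu+\frac\rho2\|\cdot-z\|^2}\big(x^k-A^T\bar y^k-B_jx^k+c_j\big)\\
\text{Compute }y^{k+1},\bar y^{k+1}\text{ by \eqref{dual} with }f^*_\mu\text{ in place of }f^*\\
u_j=x^{k+1},\quad k\leftarrow k+1
\end{array}\right.\\
z\leftarrow\frac1N\sum_ju_j,\quad\text{then}\quad c_j\leftarrow c_j-\rho(u_j-z)\ \text{ for all }j
\end{array}\right.\\
&&\text{Return }w'=\tfrac1{JN}\textstyle\sum_{k=1}^{JN}(x^k,y^k),\text{ and as }b_j'\text{ the mean of the $J$ computed values of }B_j
\end{eqnarray*}
Each iteration calls the denoiser once. The quadratic terms only shift and rescale the proximal maps of $g$ and $f_i^*$.

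The update of $(z,c)$ is that of consensus ADMM, or of the partial inverse method of \citet{spingarn}. Passing a point from one operator to the next also occurs in the ring splittings of \citet{malitsky} and \citet{aragon}. The gain here comes from the way the two are combined. A single iterate runs through all sweeps with a full step size, so its initial error enters the analysis once. The errors that enter $N$ times are those of $z$ and $c$. A weak coupling $\rho$ makes the first small, and cocoercivity makes the second small.

The complete method, which we call cyclic RED, lowers $\mu$ to obtain a good table and then raises it to obtain a small residual. The second half is the recursive regularization of \citet{allenzhu}, in the logarithm-free form of \citet{lan}; see also \citet{zhou}. Let $\mathcal J$ be the proximal map of $g(x)+f^*(y)$ in the norm $\|\cdot\|_P$, and let $\mathcal C(x,y)=P^{-1}(A^Ty+\bar Bx,\,-Ax)$.
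\begin{eqnarray*}
&&\textbf{TOS-SPDHG-cRED}-\text{Initialize }w^\circ=(x^\circ,y^\circ),\ \ M\ge1,\ \ b^{(-M-1)}=(B_jx^\circ)_j\\
&&\text{For }s=-M,\dots,M\\
&&\left\lfloor\begin{array}{l}
\mu_s=4^{|s|-M}\\
\text{If }s\le0:\quad a_s=w^\circ,\quad (w_s,b^{(s)})=\textbf{Stage}(\mu_s,a_s,w^\circ,b^{(s-1)})\\
\text{If }s\ge1:\quad a_s=\frac14a_{s-1}+\frac34w_{s-1},\quad (w_s,b^{(s)})=\textbf{Stage}(\mu_s,a_s,w_{s-1},b^{(s-1)})
\end{array}\right.\\
&&\text{Return }\widetilde w=\mathcal J(w_M-\mathcal Cw_M)
\end{eqnarray*}
The first and last lines together cost $2N$ denoiser calls and one pass over the data.

\subsection{Extension to Continuous Groups}

Let $G$ be a compact Lie group of dimension $m\ge1$ with a bi-invariant metric. Choose $\nu\ge1$ with $\|d\cT(X)\|\le\nu|X|$ on the Lie algebra. For planar rotations, $\nu$ is the highest angular frequency in the image space.

A \emph{$\delta$-grid} is a partition of $G$ into $N$ cells $G_j$ of measure $1/N$, with nodes $r_j\in G$, such that
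\begin{equation}\label{grid}
\|\cT_r-\cT_{r_j}\|\le\delta\quad(r\in G_j),\qquad
\Big\|N\int_{G_j}\cT_r\,dr-\cT_{r_j}\Big\|\le\delta^2 .
\end{equation}
For planar rotations one can use equal arcs and their midpoints.

In general, $\delta$-grids with $N\le C_G(\nu/\delta)^m$ exist for all $\delta\le1$. Indeed, each connected component of $G$ can be split, for every large $N'$, into $N'$ cells of equal measure and diameter $O(N'^{-1/m})$ \citep{gigante}. Make the diameters smaller than $\delta/(2\nu)$ and than the injectivity radius. Write the points of a cell as $r'\exp X_r$, with $r'$ in the cell, and take the node $r'\exp\bar X$, where $\bar X$ is the mean of $X_r$. Then $\|d\cT(X_r-\bar X)\|\le\delta$. For skew matrices $Y,Z$, the first two derivatives of $t\mapsto e^{Y+tZ}$ have norms at most $\|Z\|$ and $\|Z\|^2$. Taylor's formula now gives \eqref{grid}.

We run stage $s$ with the operators $B_{r_j}$ of a $\delta_s$-grid, where
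\begin{equation}\label{deltas}
\delta_s=\frac{\sqrt{\mu_s}}8\quad(s\le0),\qquad
\delta_s=\frac{\alpha_s\mu_0}{8\sqrt{\mu_s}}\quad(s\ge1),\qquad
\alpha_s=\begin{cases}1/M&m=1,\\ \mu_s^{1/8}&m\ge2.\end{cases}
\end{equation}
Tables are viewed as piecewise constant functions on $G$, and are passed to the next grid by averaging over its cells. The initial table uses the first grid. The final step replaces $\bar B$ by the mean over the nodes of the last grid.

\section{Convergence Analysis for TOS-SPDHG-cRED}

As in \citet{chambolle} and \citet{tang}, the sampling of the data enters through the following notion.

\begin{definition}[Expected separable overapproximation]
Numbers $v_i$ are ESO parameters of an operator with blocks $C_i$ if $\E\|\sum_{i\in\mathbb S_k}C_i^Tz_i\|^2\le\sum_ip_iv_i\|z_i\|^2$ for all $z$.
\end{definition}

We assume that, in the original variables, $2(L+2\lambda)T\preceq I$ and $S^{1/2}AT^{1/2}$ has ESO parameters $v_i\le p_i/2$. Neither condition involves $G$. In the rescaled variables they give
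\begin{equation}\label{steps}
\la B_rx-B_rx',x-x'\ra\ge2\|B_rx-B_rx'\|^2,\qquad
\E\Big\|\sum_{i\in\mathbb S_k}p_i^{-1}A_i^Tz_i\Big\|^2\le\frac12\|z\|^2 .
\end{equation}
In particular each $B_r$ is $\frac12$-Lipschitz, and $\|A\|^2\le\frac12$ by Jensen's inequality.

\subsection{Main results}

For a table let $\|b\|_G^2=\int_G\|b(r)\|^2dr$, which is $\frac1N\sum_j\|b_j\|^2$ in the finite case. Let $Bx$ denote the table $r\mapsto B_rx$. We measure the error of a pair $(w,b)$ for problem \eqref{reg} by
\[
\cE(w,b):=\mu\|w-w^*\|_P^2+\|b-Bx^*\|_G^2 .
\]
The analysis rests on two lemmas.

\begin{lemma}\label{stage}
For any $B_1,\dots,B_N$ with mean $\bar B$, under \eqref{steps}, a stage satisfies $\E\,\cE(w',b')\le\cE(w,b)/80$.
\end{lemma}

For Lie groups we take $T=\tau I$, so that the rescaling commutes with the group action. Then $B_r=\nabla h+\cT_r^{-1}H\cT_r$, where $H$ is the rescaled version of $\lambda(I-\cD)$. Both $\nabla h$ and $H$ are cocoercive with constant $2$. Write $\pi(r)=r_j$ for $r\in G_j$.

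\begin{lemma}\label{quad}
Fix a $\delta$-grid with $\delta\le\sqrt\mu$. Let $w^\#=(x^\#,y^\#)$ solve \eqref{reg} with $\frac1N\sum_jB_{r_j}$ in place of $\bar B$. Then
\[
\cE\big(w^\#,\ r\mapsto B_{\pi(r)}x^\#\big)^{1/2}\le3\delta\Lambda,\qquad \Lambda:=\|x^*\|+\|H(0)\| .
\]
\end{lemma}

The quadrature error of the operator can be of order $\delta$, so the usual perturbation bound for the solution is $\delta/\mu$. Lemma \ref{quad} improves it to $\delta/\sqrt\mu$ by using cocoercivity \emph{between different group elements}. As a result, the stages that need many sweeps can use coarse grids.

Let $R=\|w^\circ-w^\star\|_P$.

\begin{theorem}\label{finite}
Let $|G|=N$, or more generally let $\bar B$ be the mean of any $N$ operators, and assume \eqref{steps}. Then $\E\res(\widetilde w)\le39\cdot4^{-M}R$. Consequently, for $\kappa=R/\varepsilon\ge1$, the method reaches $\E\res(\widetilde w)\le\varepsilon$ with
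\[
O\big(\kappa+N\sqrt\kappa+p^{-1}\log(2/p)\big)
\]
iterations and denoiser calls. The implied constant is absolute. For $p=1$ the method is deterministic.
\end{theorem}

\begin{theorem}\label{lie}
Let $G$ be a compact Lie group of dimension $m\ge1$, let $T=\tau I$, and assume the step-size conditions above. Put $\Omega=R+\|x^\circ\|+\|H(0)\|$ and let $\kappa=\Omega/\varepsilon\ge2$. With the grids \eqref{deltas}, the method reaches $\E\res(\widetilde w)\le\varepsilon$ with
\[
O(\nu\kappa\log^2\kappa)\quad\text{if }m=1,\qquad O\big((\nu\kappa)^m\big)\quad\text{if }m\ge2
\]
iterations and denoiser calls, plus $O(p^{-1}\log(2/p))$. The implied constants depend only on $G$ and its metric.
\end{theorem}

For fixed-point problems, the price of averaging can be reduced to an additive term that does not depend on the accuracy, with an arbitrarily small loss in the leading constant.

\begin{theorem}\label{sharp}
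Let $D_1,\dots,D_N$ be nonexpansive maps on $\R^d$ whose mean $\bar D$ has a fixed point $x^\star$ with $\|x^\circ-x^\star\|\le R$. For every $\vartheta\in(0,1)$, a deterministic method finds $x$ with $\|x-\bar Dx\|\le\varepsilon$ using at most
\[
(2+\vartheta)\frac R\varepsilon+O\big(N^2\vartheta^{-3}\log(2N/\vartheta)\big)
\]
evaluations of individual maps.
\end{theorem}

The constant $2$ is optimal. Already for $N=1$, every deterministic method with $K$ evaluations has worst-case residual at least $2R/(K+1)$ in sufficiently high dimension \citep{park}.

\subsection{Convergence proofs}

\begin{proof}[Proof of Lemma \ref{stage}]
Let $c_j^*=B_jx^*-\bar Bx^*$. At an iteration $k$ that uses $B_j$, define
\[
\beta^k=B_jx^k-B_jx^*,\qquad \gamma^k=\rho(x^{k+1}-z)-(c_j-c_j^*),\qquad \hat y^{k+1}=\prox_{f^*_\mu}(y^k+Ax^{k+1}).
\]
Also let $\Delta^k=x^{k+1}-x^k$ and $d^k=y^k-y^{k-1}$, with $d^0=0$.In the rest of this proof, $x^k,u_j,z$ denote deviations from $x^*$, the symbols $y^k,\hat y^k$ denote deviations from $y^*$, and $c_j$ denotes the deviation from $c_j^*$. Note that $\sum_jc_j=0$ at all times.

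\emph{One iteration.} This part adapts the energy argument of \citet{chambolle}. We have $-A^Ty^*-\bar Bx^*\in\partial g_\mu(x^*)$ and $Ax^*\in\partial f_\mu^*(y^*)$. The optimality conditions of the two proximal steps and strong monotonicity therefore give
\begin{align}
\la-\Delta^k-A^T(y^k+Qd^k)-\beta^k-\gamma^k,\ x^{k+1}\ra&\ge\mu\|x^{k+1}\|^2,\label{pr}\\
\la y^k-\hat y^{k+1}+Ax^{k+1},\ \hat y^{k+1}\ra&\ge\mu\|\hat y^{k+1}\|_Q^2.\label{du}
\end{align}
Let $\E_k$ be the expectation over $\mathbb S_k$ given the past, which determines $x^{k+1}$ and $\hat y^{k+1}$. Then
\begin{gather*}
\E_kQd^{k+1}=\hat y^{k+1}-y^k,\qquad \E_k\|d^{k+1}\|_Q^2=\|\hat y^{k+1}-y^k\|^2,\\
\E_k\|y^{k+1}\|_Q^2-\|y^k\|_Q^2=\|\hat y^{k+1}\|^2-\|y^k\|^2 .
\end{gather*}
By \eqref{steps}, $2\E\|A^TQd^k\|^2\le\E\|d^k\|_Q^2$. Hence
\[
V_k:=\|x^k\|^2+\|y^k\|_Q^2+\|d^k\|_Q^2-2\la Ax^k,Qd^k\ra
\]
satisfies $\E V_k\ge0$. Put $\hat w^{k+1}=(x^{k+1},\hat y^{k+1})$. Adding twice \eqref{pr} and twice \eqref{du} yields
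\begin{align*}
\E_kV_{k+1}+2\mu\|\hat w^{k+1}\|_P^2\le{}&V_k-\|d^k\|_Q^2-\|\Delta^k\|^2-2\la\Delta^k,A^TQd^k+\beta^k\ra\\
&-2\la\beta^k,x^k\ra-2\la\gamma^k,x^{k+1}\ra .
\end{align*}
The two terms containing $\Delta^k$ sum to at most $2\|A^TQd^k\|^2+2\|\beta^k\|^2$. Moreover $\la\beta^k,x^k\ra\ge2\|\beta^k\|^2$ by \eqref{steps}. Thus
\begin{equation}\label{onestep}
\E V_{k+1}+2\E\big[\mu\|\hat w^{k+1}\|_P^2+\|\beta^k\|^2\big]\le\E V_k-2\E\la\gamma^k,x^{k+1}\ra .
\end{equation}

\emph{One sweep.} Let $(z^+,c^+)$ be the values after the sweep, and define
\[
W(z,c)=N\rho\|z\|^2+\rho^{-1}\sum_j\|c_j\|^2,\qquad o_j=u_j-z^+ .
\]
Since $\sum_jo_j=\sum_jc_j=0$ and $c_j^+=c_j-\rho o_j$,
\begin{align}
2\sum_j\la\rho(u_j-z)-c_j,u_j\ra
&=2N\rho\la z^+-z,z^+\ra+2\sum_j\la\rho o_j-c_j,o_j\ra\notag\\
&=W(z^+,c^+)-W(z,c)+\rho\sum_j\|u_j-z\|^2.\label{sweep}
\end{align}
The left side is the sum of $2\la\gamma^k,x^{k+1}\ra$ over the sweep. So the last term of \eqref{onestep} telescopes from sweep to sweep.

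\emph{The whole stage.} Centering a table does not increase its norm. Since $\rho=\sqrt\mu$, summing \eqref{onestep} gives
\begin{align*}
2\sum_{k=0}^{JN-1}\E\big[\mu\|\hat w^{k+1}\|_P^2+\|\beta^k\|^2\big]
&\le(1+N\rho)\|w-w^*\|_P^2+\frac N\rho\|b-Bx^*\|_G^2\\
&\le\Big(\frac1\mu+\frac N{\sqrt\mu}\Big)\cE(w,b).
\end{align*}
Summing the identity $\E\|y_i^{k+1}\|^2=p_i\E\|\hat y_i^{k+1}\|^2+(1-p_i)\E\|y_i^k\|^2$ gives
\[
\sum_{k=1}^{JN}\E\|y^k\|_Q^2\le\sum_{k=1}^{JN}\E\|\hat y^k\|_Q^2+p^{-1}\|y^0\|_Q^2 .
\]
By Jensen's inequality for the returned averages,
\[
\E\,\cE(w',b')\le\frac{\mu^{-1}+N\mu^{-1/2}+p^{-1}}{JN}\,\cE(w,b)\le\frac{\cE(w,b)}{80}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
By monotonicity and \eqref{steps}, if $P\xi\in\cF(w)$ and $P\xi'\in\cF(w')$, then
\begin{equation}\label{mono}
\la\xi-\xi',w-w'\ra_P\ge2\|Bx-Bx'\|_G^2 .
\end{equation}
Let $w_s^*$ and $\cE_s$ be the solution and the error measure of stage $s$. Put $\xi_s=\mu_s(a_s-w_s^*)$, so that $P\xi_s\in\cF(w_s^*)$. Let $e_s^{\rm in}$ and $e_s$ be the values of $(\E\,\cE_s)^{1/2}$ at the input and the output of that stage. Lemma \ref{stage}, applied conditionally on the input, gives $e_s\le e_s^{\rm in}/\sqrt{80}$.

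\emph{Stages $s\le0$.} Comparing $w_s^*$ with $w^\star$ in \eqref{mono} gives
\[
2\|Bx_s^*-Bx^\star\|_G^2\le\mu_s\la w^\circ-w_s^*,w_s^*-w^\star\ra_P\le\mu_sR^2/4 .
\]
In particular the inner product is nonnegative, so
\begin{equation}\label{down}
\|w^\circ-w_s^*\|_P\le R,\qquad \|Bx_s^*-Bx^\star\|_G\le R\sqrt{\mu_s/8}.
\end{equation}
The first stage has $\mu_{-M}=1$ and $e_{-M}^{\rm in}\le3R/2$. For a later stage, $\mu_{s-1}=4\mu_s$ and \eqref{down} give
\begin{equation}\label{downin}
e_s^{\rm in}\le e_{s-1}+(1+3/\sqrt8)\sqrt{\mu_s}R\le e_{s-1}+2.1\sqrt{\mu_s}R .
\end{equation}
Since $4.1/\sqrt{80}<1/2$, induction shows that $e_s\le\sqrt{\mu_s}R$ for all $s\le0$.

\emph{Stages $s\ge1$.} Write $\mu=\mu_{s-1}$, $u=w_{s-1}-w_s^*$ and $v=w_s^*-w_{s-1}^*$. The choice of $a_s$ gives $\xi_s-\xi_{s-1}=3\mu u-\mu v$. By \eqref{mono},
\[
2\|Bx_s^*-Bx_{s-1}^*\|_G^2\le3\mu\la u,v\ra_P\le\tfrac34\mu\|u+v\|_P^2 .
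\]
Thus $\la u,v\ra_P\ge0$, and both $\|u\|_P$ and $\|v\|_P$ are at most $\|u+v\|_P=\|w_{s-1}-w_{s-1}^*\|_P$. It follows that
\[
\cE_s(w_{s-1},b^{(s-1)})\le\big(4+\tfrac34\big)\mu\|u+v\|_P^2+2\|b^{(s-1)}-Bx_{s-1}^*\|_G^2\le5\,\cE_{s-1}(w_{s-1},b^{(s-1)}).
\]
With $\eta_s=\sqrt{\mu_s}\,e_s$, we obtain
\begin{equation}\label{up}
e_s^{\rm in}\le\sqrt5\,e_{s-1},\qquad
\E\|\xi_s-\xi_{s-1}\|_P\le4\eta_{s-1},\qquad
\big(\E\|w_s^*-w_{s-1}^*\|_P^2\big)^{1/2}\le\frac{\eta_{s-1}}{\mu_{s-1}} .
\end{equation}
Therefore $\eta_s\le2\sqrt{5/80}\,\eta_{s-1}=\eta_{s-1}/2$. Both $\eta_0$ and $\|\xi_0\|_P$ are at most $\mu_0R$, and $\mu_M=1$. Hence
\[
\E\|\xi_M\|_P\le9\mu_0R,\qquad \E\|w_M-w_M^*\|_P\le\mu_0R .
\]

\emph{The final step.} Since $Q\succeq I$, the map $\mathcal C$ is $2$-Lipschitz in $\|\cdot\|_P$. The definition of $\widetilde w$ gives
\[
P(w_M-\widetilde w+\mathcal C\widetilde w-\mathcal Cw_M)\in\cF(\widetilde w).
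\]
Also $w_M^*=\mathcal J(w_M^*-\mathcal Cw_M^*+\xi_M)$, and $\mathcal J$ is nonexpansive. So $\|\widetilde w-w_M^*\|_P\le3\|w_M-w_M^*\|_P+\|\xi_M\|_P$, and
\begin{equation}\label{last}
\res(\widetilde w)\le3\|w_M-\widetilde w\|_P\le12\|w_M-w_M^*\|_P+3\|\xi_M\|_P .
\end{equation}
The expectation of the right side is at most $39\mu_0R$.

Summing the stage lengths gives $O(4^M+N2^M+M/p)$ iterations, and $M\le\log_4(1/p)+p4^M$. It remains to take the least $M$ with $4^M\ge39\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quad}]
Put $u=x^\#-x^*$, $\chi=\nabla h(x^\#)-\nabla h(x^*)$ and $\beta_r=H(\cT_{\pi(r)}x^\#)-H(\cT_rx^*)$. Subtract the two inclusions and take the inner product with $w^\#-w^*$. Monotonicity and orthogonality of $\cT_r$ give
\[
0\ge\mu\|w^\#-w^*\|_P^2+2\|\chi\|^2+\int_G\la\beta_r,\cT_{\pi(r)}u\ra\,dr+\int_G\la H(\cT_rx^*),(\cT_{\pi(r)}-\cT_r)u\ra\,dr .
\]
The vector $\cT_{\pi(r)}u$ differs from $\cT_{\pi(r)}x^\#-\cT_rx^*$ by at most $\delta\Lambda$. Cocoercivity of $H$ at these two points yields
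\[
\la\beta_r,\cT_{\pi(r)}u\ra\ge2\|\beta_r\|^2-\delta\Lambda\|\beta_r\|\ge\|\beta_r\|^2-\tfrac14\delta^2\Lambda^2 .
\]
In the last integral, replacing $H(\cT_rx^*)$ by $H(\cT_{\pi(r)}x^*)$ changes the value by at most $\frac12\delta^2\Lambda\|u\|$. The new factor is constant on each cell and has norm at most $\Lambda$. By \eqref{grid}, the new integral is at most $\delta^2\Lambda\|u\|$ in absolute value. Since $\delta\le\sqrt\mu$,
\[
\tfrac32\delta^2\Lambda\|u\|\le\tfrac\mu2\|u\|^2+\tfrac98\delta^2\Lambda^2 .
\]
Collecting terms,
\[
\tfrac\mu2\|w^\#-w^*\|_P^2+2\|\chi\|^2+\int_G\|\beta_r\|^2dr\le\tfrac{11}8\delta^2\Lambda^2 .
\]
Finally, $\|B_{\pi(r)}x^\#-B_rx^*\|\le\|\chi\|+\|\beta_r\|+\delta\Lambda$. The error $\cE$ is therefore at most $(\frac{33}8+3)\delta^2\Lambda^2\le9\delta^2\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lie}]
We keep the notation of the proof of Theorem \ref{finite}, with $w_s^*$ and $\cE_s$ referring to the exact group average. The estimates \eqref{mono}--\eqref{up} do not depend on how a stage is computed, so they remain valid. We also use
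\begin{equation}\label{crude}
\|B_{\pi(r)}x-B_rx\|\le2\delta\big(\|x\|+\|H(0)\|\big),
\end{equation}
which follows from \eqref{grid}.

Let $\Lambda_s$ be the root mean square of $\|x_s^*\|+\|H(0)\|$. Averaging a table over cells is an orthogonal projection, so it does not increase the distance to a table that is constant on those cells. Apply Lemma \ref{stage} to the grid problem, and use Lemma \ref{quad} at the input and at the output. As $\delta_s\le\sqrt{\mu_s}$, the triangle inequality gives
\begin{equation}\label{liestage}
e_s\le e_s^{\rm in}/\sqrt{80}+4\delta_s\Lambda_s .
\end{equation}

For $s\le0$ we have $\Lambda_s\le\Omega$ by \eqref{down}, and $e_{-M}^{\rm in}\le2\Omega$ by \eqref{crude}. Induction with \eqref{downin} and \eqref{liestage} gives $e_s\le\sqrt{\mu_s}\,\Omega$. In particular $\eta_0\le\mu_0\Omega$.

For $s\ge1$, \eqref{up} and \eqref{liestage} give
\[
\eta_s\le\tfrac12\eta_{s-1}+\tfrac12\alpha_s\mu_0\Lambda_s,\qquad
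\Lambda_s\le\Omega+\sum_{t=0}^{s-1}\eta_t/\mu_t .
\]
Since $\alpha_s\le1$ and $\mu_t=4^t\mu_0$, induction shows that $\Lambda_s\le4\Omega$ and $\eta_s\le4\mu_0\Omega$. Summing the first inequality,
\[
\sum_{s=0}^M\eta_s\le\Big(2+4\sum_{s=1}^M\alpha_s\Big)\mu_0\Omega=O(\mu_0\Omega).
\]
So $\E\|\xi_M\|_P$ and $\E\|w_M-w_M^*\|_P$ are $O(\mu_0\Omega)$.

By \eqref{crude} and $\delta_M\le\mu_0$, using the last grid changes $\mathcal Cw_M$ by $O(\mu_0\Omega)$ in expectation. Such a change adds at most four times its norm to the bound \eqref{last}. Thus $\E\res(\widetilde w)=O(\mu_0\Omega)$, and we may take $\mu_0$ of order $1/\kappa$.

The terms $\mu_s^{-1}+p^{-1}$ in the stage lengths sum to $O(\kappa+p^{-1}\log(2/p))$, as before. The remaining cost of stage $s$ is $O((\nu/\delta_s)^m\mu_s^{-1/2})$. Over $s\le0$ this sums to $O(\nu^m\kappa^{(m+1)/2})$. Over $s\ge1$ it sums to
\[
O\Big((\nu\kappa)^m\sum_{s=1}^M\alpha_s^{-m}\mu_s^{(m-1)/2}\Big).
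\]
For $m=1$ the inner sum is $M^2$. For $m\ge2$ it is $\sum_s\mu_s^{(3m-4)/8}=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Here $C$ denotes absolute constants. Put $B_j=I-D_j$, which is cocoercive with constant $\frac12$. The preceding results apply to $B_j/4$ with $g=0$, no dual variable and $p=1$. Set $\mu=\vartheta^3/N^2$ and $\rho=\vartheta/N$.

\emph{Step 1: a table.} Run the stages $s\le0$ down to some $\mu_0\in[\mu/4,\mu]$, and multiply the resulting table by $4$. This costs $O(N^2\vartheta^{-3})$ calls. By \eqref{down} and $e_0\le\sqrt{\mu_0}R$, the table satisfies $\|b-Bx^\star\|_G\le6\sqrt\mu R$. Let $c^\circ$ be its centered version.

\emph{Step 2: Halpern's iteration on whole sweeps.} On triples $(x,z,c)$ with $\sum_jc_j=0$, use the Euclidean norm whose square is $\|x\|^2+W(z,c)$. Define $\Psi(x,z,c)=(u_N,z^+,c^+)$ by
\[
u_0=x,\qquad u_j=\frac{D_ju_{j-1}+c_j+\rho z}{1+\rho},\qquad z^+=\frac1N\sum_{j=1}^Nu_j,\qquad c_j^+=c_j-\rho(u_j-z^+).
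\]
Consider two inputs, and let a tilde denote the difference between the two runs. Let $\tilde D_j$ be the difference of the values $D_ju_{j-1}$. Then $\rho(\tilde u_j-\tilde z)-\tilde c_j=\tilde D_j-\tilde u_j$, and
\[
2\la\tilde D_j-\tilde u_j,\tilde u_j\ra\le\|\tilde D_j\|^2-\|\tilde u_j\|^2\le\|\tilde u_{j-1}\|^2-\|\tilde u_j\|^2 .
\]
Summing over $j$ and using \eqref{sweep} shows that $\Psi$ is nonexpansive.

The triple $(x^\star,x^\star,Bx^\star)$ is a fixed point of $\Psi$. Its distance $R'$ from $\omega_0=(x^\circ,x^\circ,c^\circ)$ satisfies
\[
R'^2\le(1+N\rho)R^2+36(N/\rho)\mu R^2\le(1+37\vartheta)R^2 .
\]
By \citet{lieder}, the iterates $\omega_{t+1}=\frac1{t+2}\omega_0+\frac{t+1}{t+2}\Psi\omega_t$ satisfy $\|\omega_t-\Psi\omega_t\|\le2R'/(t+1)$. So the $J$-th sweep, completed after $JN$ calls, satisfies
\[
\|u_N-u_0\|^2+\rho\sum_{j=1}^N\|u_j-z\|^2\le\sigma^2,\qquad \sigma:=2R'/J .
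\]
For this sweep put $v=\frac1N\sum_jB_ju_{j-1}$. The recursion gives $Nv=u_0-u_N-\rho\sum_j(u_j-z)$. Hence
\[
\|v\|\le\sqrt{1+\vartheta}\,\frac\sigma N,\qquad \frac1N\sum_{j=1}^N\|u_{j-1}-z\|^2\le\frac{2\sigma^2}\vartheta .
\]

\emph{Step 3: a single point.} Let $x_\mu$ solve $\bar Bx_\mu+\mu(x_\mu-z)=0$, and put $X=\|\bar Bx_\mu\|=\mu\|x_\mu-z\|$. Cocoercivity and Young's inequality give
\[
\la B_jx_\mu-B_ju_{j-1},x_\mu-z\ra\ge-\tfrac12\|u_{j-1}-z\|^2 .
\]
Averaging over $j$ and multiplying by $\mu$ gives $X^2\le\|v\|X+\mu\sigma^2/\vartheta$. Therefore
\[
X\le\|v\|+\vartheta\sigma/N\le(1+C\vartheta)\frac{2R}{JN}.
\]
Now repeat Stage for the operators $B_j/4$, with parameter $\mu/4$ and anchor $z$, starting from $z$ and the table $Bz/4$. The initial error $\cE$ is at most $\|x_\mu-z\|^2$. By Lemma \ref{stage}, $O(\log(2N/\vartheta))$ repetitions give a point $x$ with $\|x-x_\mu\|\le\vartheta X$. Each repetition costs $O(N^2\vartheta^{-3})$ calls.

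Since $\bar B$ is $2$-Lipschitz, $\|\bar Bx\|\le(1+C\vartheta)2R/(JN)$. Choose the least $J$ that makes this at most $\varepsilon$, and divide $\vartheta$ by an absolute constant.
\end{proof}

\section{Lower Bounds}

We consider all deterministic algorithms that know $G$, its representation and $g$, evaluate $\cD$ at $K$ adaptively chosen points, and return a point $x$. Their other computations are unrestricted. Take $f=h=0$, $A=0$ and $\lambda=1$, and in the original variables let
\[
\mathfrak r(x)=\operatorname{dist}\big(0,\ \partial g(x)+x-\cD_G(x)\big).
\]
With $T=I/4$ and $p=1$, this residual and the Euclidean distance agree with $\res$ and $R$ up to factors of $2$.

\begin{theorem}\label{lower}
\textup{(a)} Let $G$ be any group of order $N\ge2$, and let $K\ge N$. There are a representation, a function $g$ and a starting point such that every algorithm has
\[
\mathfrak r(x)\ge\max\Big\{\frac1{4(K+1)},\ \frac{N^2}{128K^2}\Big\}
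\]
for some nonexpansive $\cD$ with a solution at distance $1$. If the algorithm uses its calls only for full evaluations of $\cD_G$, the bound improves to $N/(8K)$.

\textup{(b)} Let $G$ be any compact Lie group of dimension $m\ge1$. There are a representation, a function $g$, a starting point and $c_G>0$ such that, for all $K\ge1$, every algorithm has $\mathfrak r(x)\ge c_GK^{-1/m}$ for some nonexpansive $\cD$ with $\Omega$ bounded in terms of $G$.
\end{theorem}

The two chains used in (a) are versions of the resisting oracles of \citet{park} and \citet{woodworth}. Part (b) uses the classical fooling argument for quadrature. The additional step in (a) is to store $N$ different maps in one nonexpansive denoiser.

\begin{proof}
(a) Let $V=\R^{2K+2}$. Let $G$ act on pairs $(\zeta,v)\in\R^G\oplus V$ by the regular representation on $\zeta$ and trivially on $V$. Let $\zeta_1,\dots,\zeta_N$ be the coordinate vectors of $\R^G$ multiplied by $7$. They form one orbit, and their mutual distances exceed $3\pi$. Let $g$ be the indicator function of $\{\zeta_1\}\times\{\|v\|\le1\}$, and start at $(\zeta_1,0)$.

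Suppose that $D_1,\dots,D_N$ are nonexpansive maps on $V$, with mean $\bar D$ and a common fixed point $v^\star$ of norm $1$. Let $\Pi$ be the projection onto the ball of radius $3$, and define
\[
\cD(\zeta,v)=\big(0,\ \cos(\|\zeta-\zeta_j\|/3)\,\Pi D_jv\big)\quad\text{if }\|\zeta-\zeta_j\|\le3\pi/2,
\]
with $\cD=0$ elsewhere. This map is locally Lipschitz. Almost everywhere, its derivative in a direction $(\dot\zeta,\dot v)$ has norm at most $\|\dot\zeta\|\sin\alpha+\|\dot v\|\cos\alpha$ for some $\alpha\in[0,\pi/2]$. So $\cD$ is nonexpansive.

One call to $\cD$ reveals at most one value of one $D_j$. For $\|v\|\le1$ we have $\|D_jv\|\le3$, so $\cD_G(\zeta_1,v)=(0,\bar Dv)$. Thus $(\zeta_1,v^\star)$ is a solution. A normal vector to the unit ball at $v$ has nonnegative inner product with $v-v^\star$, and $\|v-v^\star\|\le2$. Hence
\begin{equation}\label{gap}
\mathfrak r(\zeta_1,v)\ge\tfrac12\la v-\bar Dv,\ v-v^\star\ra .
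\end{equation}
Outside the domain of $g$ the residual is infinite.

Count the output as query number $K+1$, and group the queries into $\ell$ consecutive rounds. Choose orthonormal vectors $q_1,\dots,q_\ell\in V$ one at a time, with $q_t$ orthogonal to the $V$-components of all queries in rounds $1,\dots,t$. The dimension of $V$ allows this. Put
\[
v_t=\la q_t,v\ra\quad(t\ge1),\qquad v_0=\ell^{-1/2},\qquad v^\star=\ell^{-1/2}\sum_tq_t .
\]
A query in round $t$ has $v_{t'}=0$ for all $t'\ge t$. In particular, the output has $v_\ell=0$.

For the first bound, let each round contain one query, so that $\ell=K+1$. Take $D_jv=\sum_{t=1}^\ell v_{t-1}q_t$ for all $j$. This map is nonexpansive and fixes $v^\star$. The answer in round $t$ involves only $q_1,\dots,q_t$, so the construction is consistent. At the output,
\[
2\la v-\bar Dv,v-v^\star\ra\ge\|v-v^\star\|^2-\|\bar Dv-v^\star\|^2\ge(v_\ell-v_0)^2=1/\ell .
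\]
By \eqref{gap}, $\mathfrak r\ge1/(4\ell)$. The $N$ calls in a full evaluation of $\cD_G$ share the same $v$ and can form one round. In that case $\ell\le K/N+1\le2K/N$, which gives the last claim of (a).

For the second bound, let each round contain $\lfloor N/2\rfloor$ queries, with possibly fewer in the last. Then $\ell\le4K/N$. Let $I_j$ be the set of rounds in which $D_j$ is \emph{not} queried, and take
\[
D_j=I-\nabla\phi_j,\qquad \phi_j(v)=\frac14\sum_{t\in I_j}(v_t-v_{t-1})^2 .
\]
The Hessian of $\phi_j$ lies between $0$ and $2I$, so $D_j$ is nonexpansive, and it fixes $v^\star$. If $D_j$ is queried in round $t$, then term $t$ is absent and all later terms have zero gradient at the query. The answer therefore depends only on choices made in earlier rounds, and the construction is again consistent.

Each $t$ belongs to at least $N/2$ of the sets $I_j$. At the output, the Cauchy--Schwarz inequality gives
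\[
\la v-\bar Dv,v-v^\star\ra=\frac2N\sum_j\phi_j(v)\ge\frac14\sum_{t=1}^\ell(v_t-v_{t-1})^2\ge\frac1{4\ell^2}.
\]
Hence $\mathfrak r\ge1/(8\ell^2)\ge N^2/(128K^2)$.

(b) Embed $G$ in an orthogonal group $O(k)$. Let it act on $(\zeta,v)\in\R^{k\times k}\oplus\R$ by left multiplication of $\zeta$. Let $g$ be the indicator function of $\{I\}\times\R$, and start at $(I,0)$.

Answer every query with $0$. Let $\psi(\zeta)$ be the minimum of $1$ and the distance from $\zeta$ to the queried matrices. Both denoisers $\cD_\pm(\zeta,v)=(0,\pm\psi(\zeta))$ are nonexpansive and consistent with the answers. Their residuals at $(I,v)$ are $|v\mp\bar\psi|$, where $\bar\psi=\int_G\psi(r)\,dr\le1$. One of these is at least $\bar\psi$.

A Euclidean ball of radius $t$ meets $G$ in a set of Haar measure at most $C_Gt^m$. So $\psi\ge c_G'K^{-1/m}$ on a set of measure at least $1/2$, and the bound follows.
\end{proof}

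\section{Conclusion}

We have determined the deterministic complexity of equivariant RED with nonexpansive denoisers. The bounds are tight up to constants for finite groups and for Lie groups of dimension at least two, and up to a factor $\log^2\kappa$ in dimension one. For a group of order $N\le\sqrt\kappa$, exact equivariance costs only a constant factor more than plain RED. For the full group of planar rotations it costs a factor $O(\nu\log^2\kappa)$. Neither case requires random sampling of the group. More generally, cyclic sweeps over $N$ nonexpansive maps save an asymptotic factor $N$ over full passes, which is impossible in smooth convex minimization.

Randomized methods remain preferable for very large finite groups and for Lie groups of dimension at least three. Our method stores a constant number of images per group element or grid node, its constants are not tuned, and we have not tested it numerically. The analysis needs an exactly orthogonal group action and a nonexpansive denoiser. It does not cover networks for which only the average $\cD_G$ is nonexpansive.

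\end{document}
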